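# Exponential Complexity of Black-Box Variational Inference: Can We Stick the Landing with a Cholesky Factor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Ma and Gardner (2024) state that black-box variational inference with the sticking-the-landing (STL) estimator, a triangular scale matrix and a diagonal projection needs $O(d\kappa^2\log(1/\epsilon))$ iterations under perfect specification. We show that this algorithm admits no polynomial bound. On a shifted standard Gaussian, its mean-square complexity under the best fixed stepsize is $2^d\log(1/\epsilon)$, up to polynomial factors in the dimension $d$. From a random initialization, it needs exponentially many iterations with high probability. On a three-dimensional Gaussian with condition number $\kappa=2$, it diverges in mean square however small the fixed stepsize is. An unbiased truncation of the estimator restores linear convergence on Gaussian targets, with polynomial complexity and the same projection.

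## 1 INTRODUCTION

Black-box variational inference (BBVI) fits an approximation to a posterior by stochastic gradient descent (SGD). The sticking-the-landing estimator (STL; Roeder et al., 2017) vanishes identically when the approximation is exact, which makes linear convergence possible. Domke et al. (2023) proved such a rate on Gaussian targets. They use a symmetric scale matrix and keep its singular values away from zero, at a cost of $O(d^3)$ per step.

Kim et al. (2024) proposed a cheaper algorithm, which uses a Cholesky factor and clips only its diagonal. This projection costs $\Theta(d)$ and makes the entropy smooth. They state that STL then has complexity $O(d\kappa^2\log(1/\epsilon))$, and that the underlying variance bound can be improved by at most a constant factor.

We determine the complexity of this algorithm on the simplest target and find it to be exponential. STL involves the entire inverse of the Cholesky factor, which the diagonal does not control. A large inverse produces a large update, and clipping the diagonal after that update can produce a much larger inverse. This feedback can square the error once per coordinate.

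**Contributions.** Appendix A lists the results, and Appendix B compares them with earlier work.

- **We find the mean-square complexity on an isotropic Gaussian.** Up to polynomial factors, the critical stepsize is $2^{-d}$ and the complexity is $2^d\log(1/\epsilon)$ (Theorem 1).
- **We prove an exponential lower bound with high probability.** From a random initialization, every nonincreasing schedule of stepsizes at most one needs $e^{\Omega(d)}$ iterations. Inverse-polynomial stepsizes drive the iterates to norm $\exp(e^{\Omega(d)})$ within $d$ steps (Theorem 2).
- **We give a target on which small stepsizes do not help.** It is a well-conditioned Gaussian in dimension three (Theorem 3).
- **We recover linear convergence with the $\Theta(d)$ projection.** It suffices to truncate the output of the triangular solve (Theorem 4).

## 2 PRELIMINARIES

**Notation.** For a vector, $\|x\|$ is the Euclidean norm, and $x_{>j}$, $x_{\le j}$ and so on are subvectors. For a matrix, $\|M\|$ is the operator norm and $\operatorname{tril}M$ is the lower triangular part. For $\lambda=(m,C)$, we put $\|\lambda\|^2=\|m\|^2+\|C\|_F^2$. The standard basis vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. Time is written as an argument, and a prime denotes the next iterate.

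### 2.1 Variational Family and Scale Parameterization

The target $\pi$ is Gaussian. After translating and rescaling,
$$\pi=\mathcal N(0,A^{-1}),\qquad \kappa^{-1}I\preceq A\preceq I .$$
The variational family is $q_\lambda=\mathcal N(m,CC^\top)$, on the domain of Kim et al. (2024, §3.1):
$$\Lambda=\{(m,C): C\text{ is lower triangular and } C_{ii}\ge1\text{ for all }i\}.$$
Up to a constant, the objective $\mathrm D_{\rm KL}(q_\lambda,\pi)$ equals
$$F(\lambda)=\tfrac12m^\top Am+\tfrac12\operatorname{tr}(C^\top AC)-\textstyle\sum_i\log C_{ii}.$$
It is $\kappa^{-1}$-strongly convex. Its stationary point is $\lambda^*=(0,C_*)$, where $C_*$ is the Cholesky factor of $A^{-1}$. Since $\|C_*^{-1}\|\le1$, we have $\lambda^*\in\Lambda$, so the family is perfectly specified. We write
$$\mathcal E_T=\mathbb E\|\lambda(T)-\lambda^*\|^2 .$$
By strong convexity, all our lower bounds transfer to the KL divergence.

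### 2.2 Gradient Estimator

Each step draws a fresh $u\sim\mathcal N(0,I)$. The STL estimator is
$$g=(r,\operatorname{tril}(ru^\top)),\qquad r=A(m+Cu)-v,\qquad v=C^{-\top}u .$$
Stepsizes $\gamma_t$ are deterministic. With $k=-\gamma_t r$, projected SGD is
$$m'=m+k,\qquad C'_{ij}=C_{ij}+k_iu_j\ \ (j<i),\qquad C'_{ii}=\max(1,\,C_{ii}+k_iu_i).\tag{1}$$
Back-substitution gives
$$C_{jj}v_j=u_j+p_j,\qquad p_j:=-\sum_{i>j}C_{ij}v_i .\tag{2}$$
Given $C$, the term $p_j$ is a linear function of $u_{>j}$ alone.

### 2.3 Quadratic Variance Condition

An estimator satisfies the quadratic variance (QV) condition if
$$\mathbb E\|g(\lambda)\|^2\le\alpha\|\lambda-\lambda^*\|^2+\beta\qquad\text{for all }\lambda\in\Lambda .$$
Suppose that it is unbiased and $\beta=0$. Strong convexity and nonexpansiveness of the projection give
$$\mathcal E_{t+1}\le(1-2\gamma_t/\kappa+\alpha\gamma_t^2)\,\mathcal E_t.\tag{3}$$
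In our setting, Theorem 1 of Kim et al. (2024) asserts QV for STL with $\alpha=O(d)$ and $\beta=0$.

## 3 MAIN RESULTS

### 3.1 Gradient Variance under the Triangular Parameterization

**Proposition 1.** *For $A=I$ and $d\ge3$, STL satisfies no QV condition on $\Lambda$.*

*Proof.* Take $m=0$. Let $C$ have unit diagonal, subdiagonal $-a$, and zeros elsewhere. Then $\|\lambda-\lambda^*\|^2=(d-1)a^2$. By (2), $r_1=-\sum_{i\ge2}a^{i-1}u_i$, so $\mathbb E\|g\|^2\ge a^{2(d-1)}$. Let $a\to\infty$. ∎

**Remark 1 (Source of the Discrepancy).** To bound their term $V_2$, Kim et al. (2024) replace the score $\nabla_z\log q_\lambda(z)|_{z=m+Cu}=-C^{-\top}u$ by the parameter gradient of the entropy. The latter depends only on the diagonal of $C$. This step does not enter their analysis of the closed-form entropy (CFE) estimator.

Failure of a sufficient condition does not imply slow convergence. The remaining results concern the iterates themselves.

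### 3.2 Non-Asymptotic Complexity in Mean Square

The following instance is a translate of the problem of fitting $\mathcal N(e_d,I)$ from the initialization $\mathcal N(0,I)$.

**Theorem 1 (Complexity of Fixed Stepsize STL).** *Let $d\ge3$, $A=I$, $\lambda(0)=(-e_d,I)$ and $\gamma_t=\gamma>0$. Put*
$$\gamma_-=2^{-11}d^{-4}\,2^{-d},\qquad \gamma_+=2^{14}d\,2^{-d}.$$

*(i) If $\gamma_+\le\gamma\le1$, then $\mathcal E_T\ge\exp(2^{d-2}T)$ for all $T\ge\max(2d,1/\gamma)$.*

*(ii) If $\gamma\le\gamma_-$, then $\mathcal E_T\le2e^{-\gamma T}$. From any other initialization in $\Lambda$, at distance $\Delta$ from $\lambda^*$, we have $\mathcal E_T\le d(1+\Delta)^{2^d}e^{-\gamma T}$.*

*(iii) For $0<\epsilon<1/16$, let $T_\epsilon$ be the least $T$ such that $\mathcal E_T\le\epsilon$ for some $\gamma>0$. Then*
$$2^{d-16}d^{-1}\log(1/\epsilon)\ \le\ T_\epsilon\ \le\ \big\lceil 2^{d+11}d^4\log(2/\epsilon)\big\rceil .$$

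*Proof.* See §C.1–C.3.

**Remark 2 (Origin of the Base Two).** The second moment of the first row is driven by moments of order about $2^d$ of the last row. Keeping those moments stable requires a stepsize of about $2^{-d}$.

**Remark 3 (Comparison with CFE).** On this instance, the analysis of Kim et al. (2024) prescribes $\gamma=1/(8(d+3))$ for STL. This stepsize falls under part (i) for every $d\ge27$. Their CFE guarantee on the same domain is $O(d^2\epsilon^{-1}\log(1/\epsilon))$. At fixed accuracy, STL is therefore exponentially slower than CFE, even under perfect specification.

### 3.3 Non-Asymptotic Complexity with High Probability

Theorem 1(i) is proved using rare trajectories. We next give two settings in which typical trajectories fail. Let $Z$ be strictly lower triangular, with independent standard normal entries below the diagonal, independent of the SGD samples.

**Theorem 2 (Exponential Lower Bound with High Probability).** *There is an absolute constant $c>0$ with the following property. Let $d\ge1/c$, $A=I$ and $C(0)=I+\sigma Z$. Say that the run* explodes *if*
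$$\|\lambda(t)-\lambda^*\|\ge\exp(e^{cd})\qquad\text{for all }d\le t\le e^{cd}.$$

*(i) Let $m(0)=0$ and $(\log d)/(cd)\le\sigma^2\le1$. Take any nonincreasing stepsizes in $(0,1]$. With probability at least $1-e^{-c\sigma^2d}$,*
$$\|\lambda(t)-\lambda^*\|\ge1\qquad\text{for all }t\le e^{c\sigma^2d}.$$
*If also $\gamma_d\ge e^{-c\sigma^2d}$, the run explodes with at least the same probability.*

*(ii) Let $\sigma=1/d$, $\gamma_t=\gamma\in(0,1]$ and $m(0)=D\mathbf 1$, where $D\ge(d/\gamma)^{64}$. The run explodes with probability at least $1-1/d$.*

*Proof.* See §C.4.

**Remark 4 (Tightness).** For $\sigma=1$, the initial distance is at most $d$ with high probability. By Theorem 1(ii) and Markov's inequality, any fixed accuracy and confidence are reached in $4^d\operatorname{poly}(d)$ steps. The complexity from this initialization is thus $e^{\Theta(d)}$.

**Remark 5 (Well-Conditioned Initializations).** In part (ii), $C(0)$ has condition number at most 16 with high probability. The algorithm creates the ill-conditioning itself. At the stepsize of Remark 3, a location error polynomial in $d$ is enough.

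### 3.4 Correlated Posteriors

When $A=I$, row $j$ is influenced only by rows of larger index. The squaring therefore stops after $d$ rounds. Correlation lets it repeat indefinitely.

**Theorem 3 (Divergence for Arbitrarily Small Stepsizes).** *Let $d=3$ and $A=\frac12I+\frac16\mathbf 1\mathbf 1^\top$, so that $\kappa=2$. Let $\lambda(0)=(\mathbf 1,I)$. Suppose that $\gamma_t\in(0,1]$ and $\sum_t2^{-t/2}\log(1/\gamma_t)<\infty$. Then $\mathcal E_T\ge\exp(2^{T/2})$ for all sufficiently large $T$.*

*Proof.* See §C.5.

The hypothesis includes constant, polynomially decaying and geometrically decaying schedules.

### 3.5 Can We Still Stick the Landing?

Put $s_i=p_i/C_{ii}$. The *truncated STL estimator* $\hat g$ replaces $v$ by
$$\hat v_i=\frac{u_i}{C_{ii}}+s_i\,\mathbb 1\{\|s_{\ge i}\|\le3\|u_{>i}\|\}.$$
This adds $O(d)$ arithmetic operations to a step.

**Theorem 4 (Linear Convergence of Truncated STL).** *For every target in §2.1, $\hat g$ is unbiased and satisfies QV on $\Lambda$ with $\alpha=121(d+2)^2$ and $\beta=0$. It equals STL whenever $\|C-C_*\|\le1/2$. With $\gamma=1/(\kappa\alpha)$, projected SGD satisfies*
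$$\mathcal E_T\le\Big(1-\frac1{121(d+2)^2\kappa^2}\Big)^T\mathcal E_0 .$$

*Proof.* See §C.6.

## 4 DISCUSSIONS

**Scope.** The lower bounds concern iteration (1), with one sample per step. They do not cover adaptive optimizers or spectral projections. The constants in Theorem 2 are not intended to predict behavior in moderate dimensions. That theorem also uses a randomly perturbed initial scale. For $C(0)=I$ exactly, our lower bounds hold in mean square, and a high-probability version remains open.

**Conclusions.** Clipping the diagonal makes the objective smooth but does not control the noise of STL. Strong convexity and zero variance at the optimum do not compensate for this. To obtain linear convergence with polynomial complexity, one can control the singular values, as Domke et al. (2023) do, or modify the estimator, as in Theorem 4.

## A OVERVIEW OF THEOREMS

| Description | Result | Proof |
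|---|---|---|
| QV fails for STL on the triangular domain | Proposition 1 | §3.1 |
| Mean-square complexity on an isotropic target | Theorem 1 | §C.1–C.3 |
| Exponential lower bound with high probability | Theorem 2 | §C.4 |
| Mean-square divergence in dimension three | Theorem 3 | §C.5 |
| Linear convergence after truncation | Theorem 4 | §C.6 |

## B RELATED WORKS

**Complexity of BBVI.** The STL guarantee of Domke et al. (2023) uses symmetric factors and is consistent with our results. Park et al. (2026) accelerate STL, also with symmetric factors and a spectral projection. On Gaussian targets they need $O(d\sqrt\kappa\log(1/\epsilon))$ gradient queries. In Cholesky coordinates, they obtain that rate with a different estimator, which uses $d+1$ extra gradients per step. Theorem 4 does not improve these rates, and its purpose is to isolate the part of STL that fails. Kim et al. (2026) analyze a Hessian-based estimator in Cholesky coordinates.

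Park et al. (2026) also prove a $\kappa^{1-o(1)}$ query lower bound for arbitrary algorithms, using non-Gaussian targets. Our bounds concern one algorithm, but are exponential and hold on Gaussians with $\kappa\le2$. We know of no earlier superpolynomial lower bound for STL.

**Techniques.** Viswanath and Trefethen (1998) proved that random unit triangular matrices are exponentially ill-conditioned. We use their Gaussian recursion for the initial step of Theorem 2(i). Showing that SGD then amplifies the ill-conditioning is the main part of our proof. The use of rare, rapidly growing trajectories in Theorems 1(i) and 3 follows the strategy of Hutzenthaler et al. (2011) for Euler schemes. The dependence of the stable moments of SGD on its stepsize is studied by Gürbüzbalaban et al. (2021). The union bound over paths in Lemma 3 is a standard percolation device.

## C PROOFS

We write $U=1+\|u\|^2$, so that $\mathbb EU^2=d^2+4d+1$. For a standard normal $\zeta$ and $a\ge1$,
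$$\mathbb P(\zeta\in[a,2a])\ge(2\pi)^{-1/2}e^{-2a^2}\ge e^{-3a^2}.\tag{4}$$

### C.1 Divergence above the Critical Stepsize

We prove Theorem 1(i). Put
$$G=480d,\qquad H=\sqrt{2G/\gamma},\qquad b_t=1+2^{4-t}/\gamma .$$
Let $h_j=1$ for $j\le d-2$, and let $h_{d-1}=H$. Consider the event that, for all $0\le t<T$,
$$-u_j(t)\in[h_j,2h_j]\quad(j<d),\qquad(-1)^{t+1}u_d(t)\in[b_t,2b_t].\tag{5}$$
We have $\sum_{t<T}b_t^2\le2T+683/\gamma^2$. Using (4), $T\ge1/\gamma$ and $\gamma\ge\gamma_+$, this event has probability at least
$$\exp\!\big(-3(961d+683)T/\gamma\big)\ge\exp(-2^{12}dT/\gamma)\ge\exp(-2^{d-2}T).\tag{6}$$

On (5), run (1) with the diagonal frozen at one. We will show that $k_j(t)u_j(t)\le0$ throughout, so that the frozen run coincides with the true run. The frozen run satisfies
$$k_j(t)=\gamma\Big(p_j(t)-m_j(0)-\sum_{s<t}k_j(s)J_j(s,t)\Big),\qquad J_j(s,t)=1+\sum_{l<j}u_l(s)u_l(t).\tag{7}$$
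Here $J_d\in[H^2,5H^2]$, and $J_j\in[1,4d]$ for $j<d$.

**The Last Row.** Put $a_t=(-1)^tk_d(t)$. Since $p_d=0$ and $m_d(0)=-1$, we have $a_0=\gamma$. By induction, $a_t\ge Ga_{t-1}$, because (7) gives
$$a_t\ge\gamma H^2\Big(a_{t-1}-5\sum_{s\le t-2}a_s\Big)-\gamma\ge\Big(2G\big(1-\tfrac5{G-1}\big)-1\Big)a_{t-1}\ge Ga_{t-1}.$$
In particular, $k_d(t)u_d(t)<0$.

Call a sequence $(x(t))_{1\le t<T}$ *rapid* if it is positive and $x(t+1)\ge10d\,x(t)$. For $j<d$ and $t\ge1$, put
$$w_j(t):=-C_{dj}(t)u_d(t)=|u_d(t)|\sum_{s<t}(-1)^{t-1-s}a_s|u_j(s)|.$$
Let $\theta_t=b_ta_{t-1}$. Then $\theta_1\ge8$ and $\theta_{t+1}\ge(G/2)\theta_t$. The last term dominates the sum, giving $h_j\theta_t/2\le w_j(t)\le6h_j\theta_t$. Thus both $w_j(t)$ and $w_j(t)+u_j(t)$ lie in $[h_j\theta_t/4,\,6h_j\theta_t]$. Since $G/48=10d$, both sequences are rapid.

**The Other Rows.** We prove, by downward induction on $j<d$, that $p_j$ and $v_j$ are rapid and
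$$k_j(0)=0,\qquad \gamma p_j(t)/2\le k_j(t)\le\gamma p_j(t)\quad(t\ge1).\tag{8}$$
For $j<i<d$, the induction hypothesis shows that $-C_{ij}(t)=\sum_{s<t}k_i(s)|u_j(s)|$ is nonnegative and nondecreasing. Since $v_d=u_d$,
$$p_j=w_j+\sum_{j<i<d}(-C_{ij})v_i,\qquad v_j=(w_j+u_j)+\sum_{j<i<d}(-C_{ij})v_i .\tag{9}$$
Both sequences are therefore rapid. Also $k_j(0)=0$, since $p_j(0)=m_j(0)=0$. If (8) holds before time $t$, the sum in (7) lies between $0$ and
$$\frac{4d}{10d-1}\,p_j(t)\le\tfrac12p_j(t).$$
This proves (8). As $u_j(t)<0$, all the required signs hold.

**Repeated Squaring.** For $j<d$ and $t\ge1$, put $y_j(t)=\gamma v_j(t)/2$. Since $v_j<p_j$, we have $y_j\le k_j$. For $j\le d-2$ and $t\ge2$, (9) gives $v_j(t)\ge k_{j+1}(t-1)v_{j+1}(t)$, and hence
$$y_j(t)\ge y_{j+1}(t-1)^2 .$$
Moreover, $v_{d-1}(1)\ge2$, so $y_{d-1}(t)\ge\gamma(10d)^{t-1}$. Using $T\ge2d$ and $\gamma\ge2^{-d}$,
$$m_1(T)\ge y_1(T-1)\ge\big(\gamma(10d)^{T-d}\big)^{2^{d-2}}\ge\big(15^{T/2}\big)^{2^{d-2}}\ge\exp(2^{d-2}T).$$
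Square this bound and multiply by (6). ∎

### C.2 Convergence below the Critical Stepsize

We prove Theorem 1(ii). Define the row errors and their products by
$$x_j=(m_j,C_{j1},\dots,C_{j,j-1},C_{jj}-1),\qquad\delta_j=\|x_j\|,\qquad\beta_j=\prod_{l>j}(1+\delta_l)-1 .$$
The vector $w=C^{-1}e_j$ satisfies $|w_j|\le1$, and $|w_i|\le\delta_i\sum_{j\le l<i}|w_l|$ for $i>j$. Induction on the partial sums gives
$$\sum_{i>j}|(C^{-1})_{ij}|\le\beta_j.\tag{10}$$

**One Step.** Condition on the current iterate. Let $\tilde u=(1,u_{\le j})$. Let $\tilde x_j$ be $x_j$ with its last coordinate multiplied by $1+1/C_{jj}\in[1,2]$. Then
$$k_j=-\gamma\langle\tilde x_j,\tilde u\rangle+\gamma\sum_{i>j}(C^{-1})_{ij}u_i .$$
Before projection, the new row error is $x_j+k_j\tilde u=\bar x+Y$, where
$$\bar x=x_j-\gamma\tilde x_j,\qquad\|\bar x\|\le(1-\gamma)\delta_j,\qquad\mathbb EY=0 .$$
Projection does not increase its norm. With $M=\max(\delta_j,\beta_j/(5d))$, (10) yields
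$$\|Y\|\le\gamma(4\delta_j+\beta_j)U\le9d\gamma MU .$$

Let $n=2^j$. The Hessian of $\|x\|^n$ has norm at most $n^2\|x\|^{n-2}$. By Taylor's theorem,
$$\mathbb E(\delta_j')^n\le(1-\gamma)^n\delta_j^n+\tfrac{81}2d^2n^2\gamma^2M^n\,\mathbb E\big[U^2e^{9dn\gamma U}\big].$$
Since $n\gamma\le2^{-11}d^{-4}$, we have $9dn\gamma\le1/(8d)$. Rescaling the Gaussian gives, for $d\ge3$,
$$\mathbb E\big[U^2e^{U/(8d)}\big]\le e^{1/(8d)}\big(1-\tfrac1{4d}\big)^{-d/2-2}\,\mathbb EU^2\le4d^2 .$$
Also $162d^4n\gamma\le1/8$ and $(1-\gamma)^n\le1-\frac34n\gamma$. Therefore
$$\mathbb E(\delta_j')^n\le\big(1-\tfrac34n\gamma\big)\delta_j^n+\tfrac18n\gamma\Big(\delta_j^n+\big(\tfrac{\beta_j}{5d}\big)^n\Big).\tag{11}$$

**Induction over Time.** Put $\theta=1-\gamma/2$. Starting from $j=d$, define
$$B_j=\max\Big\{\delta_j(0),\ \frac1{5d}\Big(\prod_{l>j}(1+B_l)-1\Big)\Big\}.$$
We claim that $\|\delta_j(t)\|_{L^{2^j}}\le B_j\theta^t$ for all $j$ and $t$. This holds at $t=0$. Suppose it holds at time $t$. Expand $\beta_j$ into monomials, none of which is constant. Since $\sum_{l>j}2^{-l}<2^{-j}$, Hölder's inequality gives $\|\beta_j(t)\|_{L^n}\le5dB_j\theta^t$. By (11) and Bernoulli's inequality,
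$$\mathbb E\,\delta_j(t+1)^n\le(1-n\gamma/2)(B_j\theta^t)^n\le(B_j\theta^{t+1})^n .$$
This proves the claim, and so $\mathcal E_T\le e^{-\gamma T}\sum_jB_j^2$.

For a general initialization, induction gives $1+B_j\le(1+\Delta)^{2^{d-j}}$. For $\lambda(0)=(-e_d,I)$, it gives $B_d=1$ and $B_j\le(2e-1)/(5d)\le1/d$ for $j<d$. Both bounds follow. ∎

### C.3 Iteration Complexity

The upper bound in Theorem 1(iii) follows from part (ii) with $\gamma=\gamma_-$.

For the lower bound, let $x=(m_d,C_{d1},\dots,C_{d,d-1})$ and $\tilde u=(1,u_{<d})$. Then
$$x'=x-\gamma\langle x,\tilde u\rangle\tilde u+\gamma(C_{dd}^{-1}-C_{dd})u_d\tilde u .$$
The variable $u_d$ is centered and independent of $\tilde u$. Also $\mathbb E\tilde u\tilde u^\top=I$ and $\mathbb E\|\tilde u\|^2\tilde u\tilde u^\top\succeq dI$. Hence
$$\mathcal E_T\ge\psi^T,\qquad\psi:=1-2\gamma+d\gamma^2\ge\max\{1-1/d,\ (1-\gamma)^2\}\ge e^{-4\gamma}.$$

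This gives $\mathcal E_T\ge1/16$ in each of the cases $\gamma>1$, $T\le2d$, and $2d<T<1/\gamma$. Part (i) covers all remaining cases with $\gamma\ge\gamma_+$. Thus $\mathcal E_T\le\epsilon<1/16$ forces $\gamma<\gamma_+$, and then $T\ge\log(1/\epsilon)/(4\gamma_+)$. ∎

### C.4 Lower Bound with High Probability

Throughout this section, $A=I$, $C(0)=I+\sigma Z$, $m(0)$ is deterministic, and $d$ is sufficiently large. Put
$$n=\lfloor d/4\rfloor,\qquad j_0=\lceil3d/4\rceil,\qquad K=40,\qquad\rho_i=(C_{i1},\dots,C_{i,i-1}).$$
In Lemmas 1–3, $\Gamma\ge d^4$ is a number such that $\sigma,\gamma_0,\dots,\gamma_n\in[1/\Gamma,1]$. Define
$$V_j(t)=\max\{1,\ |v_i(t)|:i\ge j\},\qquad R_j(t)=\max\{\Gamma,\ |m_i(t)|,\ |C_{il}(t)|:i\ge j,\ l\le i\}.$$
Both are nonincreasing in $j$, and $V_{d+1}=1$.

#### C.4.1 Cancellation Is Unlikely

Let $\mathcal R$ be the event that all $|Z_{ij}|\le\Gamma$ and that, for every $t\le n$,
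$$\Gamma^{-1}\le|u_j(t)|\le\Gamma\qquad\text{for all }j,\tag{12}$$
$$C_{jj}(t)|v_j(t)|\ge\Gamma^{-2}V_{j+1}(t)\qquad\text{for all }j\ge d/2.\tag{13}$$

**Lemma 1.** *$\mathbb P(\mathcal R^c)=O(d^2/\Gamma)$.*

*Proof.* Each bound on an entry of $Z$ or $u$ fails with probability $O(1/\Gamma)$. For (13), fix $j$ and $t$. Split the rows $i>j$ of $C$ into the first $j$ columns $X$ and the remaining square block $Y$. Then
$$k_{>j}=\gamma_s\big(Y^{-\top}u_{>j}-m_{>j}-Yu_{>j}-Xu_{\le j}\big),\qquad X'=X+k_{>j}u_{\le j}^\top$$
at each time $s$.

Let $P$ project $\mathbb R^j$ onto the orthogonal complement of $\{u_{\le j}(s):s<t\}$. Condition on
$$u(0),\dots,u(t-1),\qquad u_{>j}(t),\qquad Y(0),\qquad X(0)(I-P).$$
These variables determine $X(0)u_{\le j}(s)$ for $s<t$. By induction, they determine $k_{>j}(s)$ for $s<t$. They therefore determine $v_{>j}(t)$ and $X(t)-X(0)P$.

Under this conditioning, $u_j(t)$ and the rows of $X(0)P$ are independent centered Gaussians, and the rows have covariance $\sigma^2P$. Consequently,
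$$C_{jj}(t)v_j(t)=u_j(t)-v_{>j}(t)^\top X(t)e_j$$
is conditionally Gaussian with variance
$$1+\sigma^2\|Pe_j\|^2\|v_{>j}(t)\|^2\ge\Gamma^{-2}\|Pe_j\|^2V_{j+1}(t)^2 .$$
Bounding its density shows that (13) fails with probability at most $\Gamma^{-1}\mathbb E\|Pe_j\|^{-1}$.

For $t=0$ we have $P=I$. Otherwise $\|Pe_j\|^2\sim\mathrm{Beta}((j-t)/2,t/2)$. In both cases,
$$\mathbb E\|Pe_j\|^{-2}=\frac{j-2}{j-t-2}\le4 .$$
A union bound finishes the proof. ∎

#### C.4.2 Amplification by Two Clipped Rows

**Lemma 2.** *Assume $\mathcal R$. Let $t<n$ and $d/2\le i<d$, and suppose that $C_{ii}(t+1)=C_{i+1,i+1}(t+1)=1$. If $R\ge\Gamma$ bounds the absolute entries of rows $i+1,\dots,d$ of $C(t)$, then*
$$V_i(t+1)\ge\frac{|k_{i+1}(t)|}{\Gamma^5R}\,V_{i+2}(t+1).$$

*Proof.* Unprimed quantities are at time $t$, and primed ones at time $t+1$. Put $S_a=\sum_{b>a}k_bv_b'$. For $a\in\{i,i+1\}$, (1) and (2) give
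$$v_a'=u_a'-\sum_{b>a}C_{ba}v_b'-u_aS_a .$$
By (12), $|S_a|\le\Gamma(V_i'+\Gamma+dRV_i')\le3\Gamma^2RV_i'$. Hence
$$|k_{i+1}v_{i+1}'|=|S_i-S_{i+1}|\le\Gamma^3RV_i'.$$
Finally, (13) gives $|v_{i+1}'|\ge\Gamma^{-2}V_{i+2}'$. ∎

#### C.4.3 Propagation through the Rows

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Fix $t_0\in\{0,1\}$. Outside an event of probability $e^{-\Omega(d)}$, if $\mathcal R$ holds and*
$$V_{j_0}(t_0)\ge R_1(t_0)^{K^2},\tag{14}$$
*then $\|\rho_i(t)\|\ge\exp(e^{c_0d})$ for some $i\ge d/2$ and $t\le n$.*

*Proof.* **Independent Signs.** Call row $i$ *marked* at time $t$ if $u_i(t)\operatorname{sgn}p_i(t)<0$, where $\operatorname{sgn}0=1$. Reveal $Z$ first. Then reveal the $u_i(t)$ in increasing order of $t$ and, within each step, in decreasing order of $i$. The value $p_i(t)$ is known before $u_i(t)$ is revealed, so the marks are independent fair coins.

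Let $\ell$ be a large even constant, $B=\lfloor d/(8\ell)\rfloor$ and $j_b=j_0-b\ell$. For $1\le b\le B$, block $b$ consists of rows $j_b,\dots,j_{b-1}-1$, split into $\ell/2$ consecutive pairs. Call $(b,t)$ *good* if at least $2K^3$ of these pairs have both rows marked at time $t$. Call it *bad* otherwise. Choose $\ell$ so that the probability of being bad is at most $1/144$.

Consider sequences with $\tau_0=t_0$, $\tau_b\ge t_0$ and $|\tau_b-\tau_{b-1}|\le1$. The probability that some such sequence has at least $B/2$ bad pairs $(b,\tau_{b-1})$ is at most
$$3^B\,2^B\,144^{-B/2}=2^{-B}.$$
Exclude this event, and assume $\mathcal R$ and (14). The rest of the proof is deterministic. All blocks lie in rows $i\ge d/2$, and $t_0+B+1\le n$.

**A Potential.** For $i\ge j$ and $t\le n$, (12) gives
$$|m_i+(Cu)_i|\le2\Gamma^2R_j .\tag{15}$$
Put $W_j(t)=\max(R_j(t),V_j(t))$ for $t\ge t_0$, and $W_j(t_0-1)=R_j(t_0)$. By (1) and (15),
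$$R_j(t)\le\Gamma^4W_j(t-1)\le W_j(t-1)^5\qquad(t_0\le t\le n).\tag{16}$$
Starting from $\tau_0=t_0$, we choose times $\tau_b$ and track
$$f_b=\log_K\log W_{j_b}(\tau_b)-2(\tau_b-t_0).$$
Given $t=\tau_{b-1}\ge t_0$, write $w=W_{j_{b-1}}(t)$.

*Case 1: $W_{j_b}(t-1)\ge w^{1/K}$.* Set $\tau_b=t-1$. Then $f_b\ge f_{b-1}+1$.

*Case 2: $W_{j_b}(t-1)<w^{1/K}$.* Then $\Gamma\le w^{1/K}$, and $R:=R_{j_b}(t)\le w^{5/K}$ by (16). In particular, $w=V_{j_{b-1}}(t)$. For every row $i$ of block $b$, (13) gives
$$|v_i(t)|\ge w/(\Gamma^2R)\ge w^{1-7/K}.$$
This exceeds both $|u_i(t)|$ and twice the bound $2\Gamma^2R$ from (15). Hence $v_i(t)$, $p_i(t)$ and $k_i(t)$ have the same sign, and
$$|k_i(t)|\ge|v_i(t)|/(2\Gamma)\ge w^{1-9/K}.$$

If row $i$ is marked, then $k_i(t)u_i(t)\le-w^{1-10/K}\le-R$, so $C_{ii}(t+1)=1$. By Lemma 2, each marked pair multiplies $V(t+1)$ by at least $w^{1-19/K}\ge w^{1/2}$.

If $(b,t)$ is good, it follows that $V_{j_b}(t+1)\ge w^{K^3}$. Set $\tau_b=t+1$, which gives $f_b\ge f_{b-1}+1$. If $(b,t)$ is bad, set $\tau_b=t$. Monotonicity of $W_j$ in $j$ then gives $f_b\ge f_{b-1}$.

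The construction never reaches time $t_0-1$. Such a move would be in Case 1, so it would give $f_b\ge f_0+1$. But the definition of $W_j(t_0-1)$ and (14) would give
$$f_b\le\log_K\log R_1(t_0)+2\le f_0 .$$
Thus at least $B/2$ moves increase the potential by at least one. Writing $\bar R=R_1(t_0)\ge\Gamma$, we obtain
$$W_{j_B}(\tau_B)\ge\bar R^{\,K^{2+B/2}}.\tag{17}$$

**A Large Row.** Let $Q=\max\{1,\|\rho_i(t)\|:i\ge d/2,\ t\le n\}$. The update of $C_{i1}$ shows that $|k_i(t)|\le2\Gamma Q$ for $i\ge d/2$ and $t<n$. Therefore
$$R_{j_B}(\tau_B)\le\bar R+2d\Gamma^2Q\le\bar R^4Q .$$
For $i\ge j_B$, (15) now gives $|v_i(\tau_B)|\le2\Gamma^2Q+2\Gamma^2\bar R^4Q\le\bar R^7Q$. So $W_{j_B}(\tau_B)\le\bar R^7Q$. Comparing with (17) yields $\log Q\ge K^{B/2}$, which proves the lemma. ∎

#### C.4.4 Large Rows Shrink Slowly

**Lemma 4.** *Let $i\ge d/2$ and $\nu=\lfloor d/8\rfloor$. From any iterate with $\rho_i\ne0$, and for any stepsize $\gamma>0$,*
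$$\mathbb E\|\rho_i'\|^{-\nu}\le\min(2,\,1+d^2\gamma)\,\|\rho_i\|^{-\nu}.$$

*Proof.* Write $\rho=\rho_i$, $z=u_{<i}$ and $N=i-1$. Then
$$\rho'=\rho+(\xi-\gamma\langle\rho,z\rangle)z,\qquad\xi=\gamma(v_i-m_i-C_{ii}u_i),$$
and $\xi$ is independent of $z$. Let $\phi$ be the angle between $\rho$ and $z$. Every point on the line $\rho+\mathbb Rz$ has norm at least $\|\rho\|\sin\phi$.

The variable $\sin^2\phi$ has law $\mathrm{Beta}((N-1)/2,1/2)$ and is independent of $\|z\|$. With $h=\lceil(\nu+1)/2\rceil$,
$$\mathbb E(\sin\phi)^{-\nu-1}\le\prod_{a=1}^h\frac{N-2a}{N-1-2a}\le\exp\frac h{N-1-2h}\le2 .$$
This proves the bound with factor 2.

Since $\nu\le N-2$, the function $\|x\|^{-\nu}$ is superharmonic on $\mathbb R^N$. Given $\xi$, the vector $\xi z$ is rotationally invariant, so $\mathbb E\|\rho+\xi z\|^{-\nu}\le\|\rho\|^{-\nu}$. The mean value theorem along the line gives
$$\big|\|\rho'\|^{-\nu}-\|\rho+\xi z\|^{-\nu}\big|\le\nu\gamma\|z\|^2\|\rho\|^{-\nu}(\sin\phi)^{-\nu-1}.$$
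The right side has expectation at most $2\nu N\gamma\|\rho\|^{-\nu}\le d^2\gamma\|\rho\|^{-\nu}$. ∎

#### C.4.5 Proof of Theorem 2

**From One Large Row to Explosion.** Put $L=e^{c_0d}$. Let $\tau$ be the first time at which some row $i\ge d/2$ has $\|\rho_i\|\ge e^L$, and take the least such $i$. On $\{\tau\le n\}$, Lemma 4 shows that $2^{-s}\|\rho_i(\tau+s)\|^{-\nu}$ is a nonnegative supermartingale in $s$. By the maximal inequality,
$$\mathbb P\big(\tau\le n,\ \|\rho_i(\tau+s)\|\le e^{L/2}\text{ for some }0\le s\le L\big)\le2^Le^{-\nu L/2}\le e^{-d}.$$
Combine this with Lemmas 1 and 3. For small enough $c$, condition (14) implies explosion outside an event of probability $O(d^2/\Gamma)+e^{-\Omega(d)}$.

**Part (i).** Put $Q_j=1+\sigma^2\|v_{\ge j}(0)\|^2$, with $Q_{d+1}=1$. By (2), $v_j(0)=\sqrt{Q_{j+1}}\,\zeta_j$, where the $\zeta_j$ are independent standard normals. This is the recursion of Viswanath and Trefethen (1998). With probability $1-e^{-\Omega(d)}$, a constant fraction of the $\zeta_j$ with $j\ge j_0$ satisfy $|\zeta_j|\ge1$. In that case, for an absolute $c_1>0$,
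$$d\,V_{j_0}(0)^2\ge Q_{j_0}=\prod_{j\ge j_0}(1+\sigma^2\zeta_j^2)\ge e^{c_1\sigma^2d}.$$
Take $\Gamma=\exp(c_1\sigma^2d/(4K^2))$. For small enough $c$, the hypothesis on $\sigma$ gives $\Gamma\ge d^4$, $\sigma\ge1/\Gamma$ and $V_{j_0}(0)\ge\Gamma^{K^2}$.

First consider times $t\le n$. The difference $\rho_d(t)-\rho_d(0)$ lies in the span of $u_{<d}(0),\dots,u_{<d}(n-1)$, which is independent of $Z$. The squared distance of $\rho_d(0)$ from this span has law $\sigma^2\chi^2_{d-1-n}$. So with probability $1-e^{-\Omega(d)}$,
$$\|\rho_d(t)\|^2\ge\sigma^2d/2\ge4\qquad\text{for all }t\le n .$$

For later times there are two cases.

- If $\gamma_n\ge1/\Gamma$, then Lemmas 1–3 apply. On $\mathcal R$ we have $R_1(0)=\Gamma$, so (14) holds with $t_0=0$. The argument above gives $\|\lambda(t)-\lambda^*\|\ge e^{L/2}$ for all $n\le t\le L$.
- If $\gamma_n<1/\Gamma$, then $(1+d^2/\Gamma)^{-s}\|\rho_d(n+s)\|^{-\nu}$ is a supermartingale by Lemma 4. Except with probability $e\,2^{-\nu}$, we have $\|\rho_d(n+s)\|\ge1$ for all $s\le\Gamma/d^2$.

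Since $\Gamma/d^2\ge\Gamma^{1/2}$, the first assertion follows after decreasing $c$. For small $c$, the hypothesis $\gamma_d\ge e^{-c\sigma^2d}$ places us in the first case, which proves the second assertion.

**Part (ii).** Take $\Gamma=d^4/\gamma$, so that $D\ge\Gamma^{16}$. With probability $1-e^{-\Omega(d)}$ we have $\|\sigma Z\|_F^2\le3/4$, and hence $\|C(0)\|\le2$ and $\|C(0)^{-1}\|\le8$. On $\mathcal R$, it follows that
$$-2D\le k_i(0)\le-D/(2\Gamma)\quad\text{for all }i,\qquad R_1(1)\le D^2 .$$
Every row with $u_i(0)>0$ therefore keeps its unit diagonal at time 1.

With probability $1-e^{-\Omega(d)}$, the rows $i\ge j_0$ contain $4K^2$ disjoint consecutive pairs of such rows. By Lemma 2 with $R=\Gamma$, each pair multiplies $V(1)$ by at least $D/(2\Gamma^7)\ge D^{1/2}$. Thus $V_{j_0}(1)\ge D^{2K^2}$, which gives (14) with $t_0=1$. The total failure probability is $O(d^{-2})\le1/d$. ∎

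### C.5 Divergence on a Correlated Gaussian

We prove Theorem 3. Say that an iterate has *type* $(x,y,\eta)$ if its diagonal entries equal one and:

- $\log|C_{21}|$ and $\log|C_{32}|$ lie in $[(1-\eta)x,(1+\eta)x]$;
- $\log|m_1|$ lies in $[(1-\eta)y,(1+\eta)y]$;
- $|m_2|$, $|m_3|$ and $|C_{31}|$ are at most $e^{(1+\eta)x}$.

**One Step.** Put $\ell_t=2+\log(1/\gamma_t)$. Suppose that $y/x\in\{3/2,4/3\}$, $\eta\le1/100$, $\ell_t\le x/100$, and $x$ exceeds a large absolute constant.

Consider samples with all $|u_j|\in[1,2]$, where $u_2$ and $u_3$ have the sign of $m_1$, and $u_1$ has the sign of $-C_{21}C_{32}u_3$. By (4), these have conditional probability at least $e^{-9}$. For such a sample,
$$v=C_{21}C_{32}u_3\,e_1+O(e^{1.01x}),\qquad A(m+Cu)=m_1\big(\tfrac23,\tfrac16,\tfrac16\big)^\top+O(e^{1.01x}).$$
Here $e^{1.32x}\le|m_1|\le e^{1.515x}$ and $|C_{21}C_{32}|\ge e^{1.98x}$. So, with relative errors $O(e^{-x/4})$,
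$$k_1\approx\gamma_tC_{21}C_{32}u_3,\qquad k_2\approx k_3\approx-\gamma_tm_1/6 .$$

All three products $k_ju_j$ are negative, so the diagonal stays at one. Since $\gamma_t\ge e^{-x/100}$, the increment of every other entry exceeds its old absolute value by a factor of at least $e^{x/4}$. The next iterate therefore has type
$$(y,\ 2x,\ \eta+\ell_t/x).\tag{18}$$

**Reaching Such an Iterate.** Let $R=e^X$, with $X$ large. The sample $u(0)=(R/\gamma_0)\mathbf 1$ gives $k(0)=-\gamma_0\mathbf 1$, because $A\mathbf 1=\mathbf 1$. Then $m(1)=(1-\gamma_0)\mathbf 1$, and $C(1)$ has unit diagonal with all entries below it equal to $-R$.

Next take $u(1)=(-1,1,R^{-1/2})$. As $R\to\infty$, coordinatewise,
$$k(1)\sim\gamma_1\big(R^{3/2},\,-2R/3,\,-R/6\big).$$
All products $k_ju_j$ are strictly negative in both steps. At time 2,
$$m_1\sim\gamma_1R^{3/2},\qquad C_{21}\sim-(1-2\gamma_1/3)R,\qquad C_{32}\sim-(1+\gamma_1/6)R,$$
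and the other entries are $O(R)$. For large $X$, this iterate has type $(X,3X/2,1/400)$. By continuity and the strict signs, an open set of samples gives type $(X,3X/2,1/200)$. Let $P_X>0$ be its probability.

**Iteration.** Starting from $(x_2,y_2)=(X,3X/2)$, the map (18) keeps $y_t/x_t\in\{3/2,4/3\}$ and gives $x_t\ge2^{t/2-1}X$. Choose $X$ so large that
$$\frac2X\sum_t2^{-t/2}\ell_t\le\frac1{200}.$$
The hypotheses of the one-step argument then hold at every time. Hence
$$\mathcal E_T\ge P_X\,e^{-9T}\exp\big(0.99X\,2^{T/2}\big),$$
which exceeds $\exp(2^{T/2})$ for all large $T$. ∎

### C.6 Truncated STL

We prove Theorem 4. The difference $\hat v_i-v_i$ is an integrable odd function of $u_{>i}$. It has mean zero and is independent of $u_{\le i}$. Thus $\mathbb E\hat g=\mathbb Eg=\nabla F$.

Let $E=C-C_*$ and $v_*=C_*^{-\top}u=AC_*u$. We claim that
$$\|\hat v-v_*\|\le10\|E\|\|u\|.\tag{19}$$

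Suppose first that $\|E\|\le1/2$. Then $\|C^{-1}\|\le2$, so the strictly upper triangular map $u\mapsto s$ has norm at most 3. Hence $\|s_{\ge i}\|\le3\|u_{>i}\|$ for all $i$, and $\hat v=v$. Now (19) follows from $\|C^{-1}-C_*^{-1}\|\le2\|E\|$.

Suppose next that $\|E\|>1/2$. The test at the smallest retained index shows that the retained coordinates of $s$ have total norm at most $3\|u\|$. Therefore $\|\hat v\|\le4\|u\|$, and $\|\hat v-v_*\|\le5\|u\|\le10\|E\|\|u\|$.

The truncated residual is $\hat r=A(m+Eu)+v_*-\hat v$. By (19), $\|\hat r\|\le11\|\lambda-\lambda^*\|\sqrt U$. Since $\|\hat g\|^2\le U\|\hat r\|^2$,
$$\mathbb E\|\hat g\|^2\le121\,\mathbb E[U^2]\,\|\lambda-\lambda^*\|^2\le121(d+2)^2\|\lambda-\lambda^*\|^2 .$$
Substituting $\gamma=1/(\kappa\alpha)$ into (3) completes the proof. ∎
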